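# JOINT ASYMPTOTIC NORMALITY OF NEAREST NEIGHBOR REGRESSION ESTIMATES AND RECTIFIABILITY OF THE COPULA

Claude

*Autonomous unpublished manuscript*

Consider two regression functions, with continuously distributed covariates and square integrable responses, which are estimated from one sample. Each of the two smoothed N.N. estimates is asymptotically normal almost everywhere. We determine when the pair is. Let $a_n\to0$, $na_n\to\infty$ and $a_{n+1}/a_n\to1$, and let the kernel belong to a class containing the Epanechnikov kernel and its higher order versions. Then joint convergence holds almost everywhere, for all responses, if and only if the copula of the covariates gives no mass to purely unrectifiable sets of finite length. We compute the limit covariance and show that the condition fails for a typical copula in the sense of Baire.

*AMS subject classifications.* Primary 62G08, 62E20; secondary 62H05, 28A75.

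*Key words and phrases.* Nearest neighbor estimates, joint asymptotic normality, singular copula, rectifiability, tangent measures.

## Introduction and main results.

Suppose that two planar random vectors $(X_1,Y_1)$ and $(X_2,Y_2)$ are observed together. The main case is $Y_1=Y_2$, where one response is regressed on each of two covariates separately. Let $\mu$ be the distribution of $X=(X_1,X_2)$, let $F_j$ be the d.f. of $X_j$, and put $m_j(x_j)=\mathbb E(Y_j\mid X_j=x_j)$. Given independent copies $(X_{i1},Y_{i1},X_{i2},Y_{i2})$, $1\le i\le n$, the smoothed nearest neighbor (N.N.) estimate of Yang (1981) is

$$m_{nj}(x_j)=(na_n)^{-1}\sum_{i=1}^nY_{ij}K\Big(\frac{F_{nj}(x_j)-F_{nj}(X_{ij})}{a_n}\Big),$$

where $F_{nj}$ is the empirical d.f. of $X_{1j},\dots,X_{nj}$. Write

$$\bar m_{nj}(x_j)=a_n^{-1}\mathbb E\Big[Y_jK\Big(\frac{F_j(x_j)-F_j(X_j)}{a_n}\Big)\Big],\qquad Z_{nj}=(na_n)^{1/2}[m_{nj}(x_j)-\bar m_{nj}(x_j)].$$

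For smooth $K$ and $na_n^3\to\infty$, Stute (1984) proved that $Z_{nj}$ is asymptotically normal at almost all $x_j$. His theorem asks nothing of the distribution beyond continuity of $F_j$ and $\mathbb E(Y_j^2)<\infty$. He also noted, following Schuster (1972), that estimates of one regression function at distinct points are asymptotically independent.

We ask whether the pair $Z_n=(Z_{n1},Z_{n2})$ has a limit law in the same generality. The question is posed for $\mu$-almost all $x=(x_1,x_2)$, that is, at the covariate values of a new observation.

The joint law matters whenever univariate smoothers are combined, as in Mammen, Linton and Nielsen (1999) or Li, Linton and Lu (2015). These authors assume joint densities. The two windows then share a negligible fraction of their observations, and the errors of the univariate smoothers are asymptotically independent. Singular designs are treated by Schafgans and Zinde-Walsh (2026), for a single multivariate Nadaraya–Watson estimate. To obtain a limit variance they assume that certain local kernel averages converge (their Assumption 7). In our problem the corresponding convergence can be characterized, and it depends on the fine geometry of the design.

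The following is assumed throughout.

**(A)** $F_1$ and $F_2$ are continuous and $\mathbb E(Y_1^2+Y_2^2)<\infty$. The kernel $K$ is even and Lipschitz, vanishes outside $(-1,1)$ and has integral one. Furthermore, $a_n\to0$ and $na_n\to\infty$.

Let $\nu$ be the distribution of $(F_1(X_1),F_2(X_2))$, which we call the copula. We use the norm $|z|=\max(|z_1|,|z_2|)$, with open balls $B(z,r)$. The length of a set is its Hausdorff measure $\mathcal H^1$. A set is *purely unrectifiable* if it meets every rectifiable curve in length zero.

Among all countable unions of rectifiable curves choose one, $R$, of maximal $\nu$-measure. It is unique up to a $\nu$-null set. Adapting Besicovitch's terms, we call a point $u$

- *regular* if $u\in R$;
- *diffuse* if $u\notin R$ and $\nu(B(u,r))=o(r)$ as $r\to0$;
- *irregular* otherwise.

If $X$ has a density, almost all points are diffuse.

To describe the limits, put $\kappa=\int K^2(t)\,dt$, $\sigma_j^2=\operatorname{Var}(Y_j\mid X_j=x_j)$ and

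$$\gamma=\mathbb E\big[(Y_1-m_1(X_1))(Y_2-m_2(X_2))\mid X=x\big],\qquad \Sigma(t)=\begin{pmatrix}\kappa\sigma_1^2&t\gamma\\ t\gamma&\kappa\sigma_2^2\end{pmatrix}.$$

We also need the atoms $p=\mathbb P(X_2=x_2\mid X_1=x_1)$ and $q=\mathbb P(X_1=x_1\mid X_2=x_2)$ of the regular conditional distributions. At irregular points we shall require

$$I(\lambda)\equiv\int_0^1K(t)K(\lambda t)\,dt>0,\quad J(\lambda)\equiv\int_0^1K'(t)K(\lambda t)\,dt<0\quad\text{for all }\lambda\ge0.\tag{1}$$

This holds whenever $K$ is nonincreasing on $[0,1]$ and $K(t)<K(0)$ for $t\ne0$, so it holds for the triangular, Epanechnikov, biweight and tricube kernels. It also holds for the standard polynomial kernels of every even order, which change sign from order four on (Remark 1).

**THEOREM 1.** *Assume* (A). *For $\mu$-almost all $x$ the following is true, with $u=(F_1(x_1),F_2(x_2))$.*

(i) *If $u$ is diffuse, then $Z_n\to N(0,\Sigma(0))$ in distribution.*

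(ii) *If $u$ is regular, then $p,q>0$ and $Z_n\to N(0,\Sigma(\theta))$ in distribution, where*

$$\theta=pq\int K(pt)K(qt)\,dt.\tag{2}$$

(iii) *Let $K$ satisfy* (1) *and let $a_{n+1}/a_n\to1$. If $u$ is irregular, there are numbers $\underline\theta<\bar\theta$, not depending on $(a_n)$, such that the subsequential limit laws of $Z_n$ are exactly the laws $N(0,\Sigma(t))$, $\underline\theta\le t\le\bar\theta$. In particular, $Z_n$ has no limit law unless $\gamma=0$.*

**COROLLARY.** *Fix a copula $\nu$, and a kernel and bandwidths as in* (A), *such that* (1) *holds and $a_{n+1}/a_n\to1$. The following are equivalent.*

(a) *For every distribution satisfying* (A) *with copula $\nu$, $Z_n$ converges in distribution for $\mu$-almost all $x$.*

(b) *This is so in the one case where $X$ has law $\nu$ and $Y_1=Y_2$ is standard normal and independent of $X$.*

(c) *$\nu$ vanishes on all purely unrectifiable Borel sets of finite length.*

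Condition (1) fails for kernels which are constant near the origin. We do not know whether part (iii) remains true without it.

The covariance of $Z_n$ turns out to be governed by

$$\theta_r(\nu,u)=r^{-1}\int\phi\Big(\frac{v-u}{r}\Big)\,\nu(dv),\qquad\phi(z)=K(z_1)K(z_2),$$

at $r=a_n$. The main work lies in the next result.

**THEOREM 2.** *Let $\nu$ be a copula, and let $K$ be as in* (A) *and satisfy* (1). *Then for $\nu$-almost all irregular $u$, $\theta_r(\nu,u)$ has no limit as $r\to0$.*

When $\phi$ is the indicator of a disc, this is the density theorem of Besicovitch (1938) and Morse and Randolph (1944), extended to all dimensions by Preiss (1987). For length, the balls of other metrics are covered by Preiss and Tišer (1992). Casey, Goering, Toro and Wilson (2023) treat ellipses which vary with the point, and Del Nin and Merlo (2025) prove Marstrand's density theorem for all planar norms.

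These results concern the mass of balls, whereas our $\phi$ is not a function of a norm and may change sign. The proof uses the tangent measures of Preiss (1987) and a half-plane argument modelled on Marstrand (1964). Radial symmetry is replaced by an average over many scales together with the uniform marginals of $\nu$. For the related principle that connected tangents force rectifiability, see Bate and Valentine (2025).

All three types of points occur in simple examples, and the irregular type is the generic one.

**PROPOSITION.** (a) *Let $\epsilon_1,\epsilon_2,\dots$ be independent fair binary digits and $\pi$ a permutation of $\mathbb N$. Put*

$$X_1=\sum_k2^{-k}\epsilon_k,\qquad X_2=\sum_k2^{-k}\epsilon_{\pi(k)},\qquad D_n=\#\{k\le n:\pi(k)>n\}.$$

*Then $\nu$-almost all points are regular if $\pi$ moves only finitely many integers, diffuse if $D_n\to\infty$, and irregular in all other cases.*

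(b) *Let $K$ be as in* (A), *and give the set of copulas the weak topology. For all $\nu$ in a dense $G_\delta$, $\nu$-almost every $u$ is irregular, and both $0$ and $\kappa$ are limit points of $\theta_r(\nu,u)$ as $r\to0$.*

In (a) the covariates are uniform and determine each other. If $Y_1=Y_2$ has positive conditional variance, we therefore have two estimates of the same number, with the same asymptotic variance. Their errors are asymptotically equal in the first case and asymptotically independent in the second. If $\pi$ interchanges $2k-1$ and $2k$ for every $k$, then under the conditions of Theorem 1(iii) they have no joint limit law.

For the copulas in (b), with the responses and bandwidths of part (b) of the Corollary, every correlation in $[0,1]$ appears along some subsequence.

## Lemmas and proofs.

Replacing $X_{ij}$ by $F_j(X_{ij})$ and $x$ by $u$ almost surely leaves $Z_n$ unchanged. Since $X_j=F_j^{-1}(F_j(X_j))$ almost surely, the conditional quantities above are also unchanged for almost all $x$. We may thus assume that $X$ has uniform marginals, so that $\mu=\nu$ and $x=u\in(0,1)^2$. Lebesgue measure on the line is denoted by $\ell$. Note that $\nu(B(u,r))\le2r$ and that $\nu$ vanishes on sets of length zero.

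We use three facts from Mattila (1995), Sections 2.14, 6.9, 15.6 and 15.21.

**(F1)** If $h\in L^1(\nu)$, then $\int_{B(u,r)}|h-h(u)|\,d\nu=o(r)$ for $\nu$-almost all $u$. This is the differentiation theorem combined with the bound on $\nu(B(u,r))$.

**(F2)** Put $d(u)=\limsup_{r\to0}\nu(B(u,r))/r$. There is an absolute constant $C$ such that, for Borel sets $A$ and $\lambda>0$, we have $\nu(A)\le C\lambda\mathcal H^1(A)$ if $d\le\lambda$ on $A$, and $\lambda\mathcal H^1(A)\le C\nu(A)$ if $d\ge\lambda$ on $A$.

**(F3)** A Borel set of finite length is the union of a purely unrectifiable Borel set and a subset of countably many rectifiable curves. A rectifiable curve is covered, up to length zero, by countably many $C^1$ curves.

The first lemma is the linear representation of Stute (1984). We include a short proof which covers (A). Put

$$\xi_{ij}=(na_n)^{-1/2}[Y_{ij}-m_j(u_j)]K\Big(\frac{u_j-X_{ij}}{a_n}\Big).$$

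**LEMMA 1.** *For almost all $u_j$, $Z_{nj}=\sum_{i=1}^n(\xi_{ij}-\mathbb E\xi_{ij})+o_{\mathbb P}(1)$.*

PROOF. Drop the index $j$ and write $a=a_n$, $T_i=(u-X_i)/a$ and $\hat T_i=[F_n(u)-F_n(X_i)]/a$. The number $N$ of observations in $[u-2a,u+2a]$ equals $4na+O_{\mathbb P}((na)^{1/2})$. Given $N$, these observations are independent and uniform on that interval. Applying Kolmogorov's bound to their empirical d.f., we get

$$\Delta_n\equiv a^{-1}\sup_{|t-u|\le2a}|F_n(t)-F_n(u)-(t-u)|=O_{\mathbb P}((na)^{-1/2}).$$

We may work on the event $\Delta_n\le1$. There $|T_i|>2$ implies $|\hat T_i|\ge1$, by monotonicity of $F_n$. With $L$ the Lipschitz constant of $K$, the differences $W_i=K(\hat T_i)-K(T_i)$ therefore satisfy

$$|W_i|\le L\Delta_n1_{\{|T_i|\le2\}}.\tag{3}$$

On the same event at least $na$ observations lie on each side of $u$, whence

$$\sum_iK(\hat T_i)=\sum_{l\in\mathbb Z}K(l/(na))=na+O(1).$$

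Also $\mathbb EK(T_i)=a$ for large $n$. So it suffices to show that $\sum_i[Y_i-m(u)]W_i=o_{\mathbb P}((na)^{1/2})$.

Let $u$ be a Lebesgue point of $m$ and of $\sigma^2(t)=\operatorname{Var}(Y\mid X=t)$. By (3) and Markov's inequality,

$$\Big|\sum_i[m(X_i)-m(u)]W_i\Big|\le L\Delta_n\sum_{|T_i|\le2}|m(X_i)-m(u)|=\Delta_n\,o_{\mathbb P}(na)=o_{\mathbb P}((na)^{1/2}).$$

Given the $X_i$, the sum $\sum_i[Y_i-m(X_i)]W_i$ is centered, with variance at most $L^2\Delta_n^2\sum_{|T_i|\le2}\sigma^2(X_i)=O_{\mathbb P}(1)$. Hence it is $O_{\mathbb P}(1)$. □

**LEMMA 2.** *For $\nu$-almost all $u$, $Z_n\to N(0,\Sigma(t))$ in distribution along every subsequence on which $\theta_{a_n}(\nu,u)\to t$.*

PROOF. Lebesgue's theorem gives $n(\mathbb E\xi_{1j})^2\to0$ and $n\mathbb E\xi_{1j}^2\to\kappa\sigma_j^2$ for almost all $u_j$. For $b\in\mathbb N$ let $h_b(s)=\mathbb E(Y_j^21_{\{|Y_j|>b\}}\mid X_j=s)$. Since $na_n\to\infty$, we have for almost all $u_j$, all $b$ and all $\delta>0$

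$$\limsup_{n\to\infty}n\,\mathbb E\big(\xi_{1j}^21_{\{|\xi_{1j}|>\delta\}}\big)\le C(u_j)\,h_b(u_j).$$

The right side tends to zero as $b\to\infty$, almost everywhere. Thus both coordinates satisfy the Lindeberg condition.

For the mixed moment, put $h(v)=\mathbb E[(Y_1-m_1(u_1))(Y_2-m_2(u_2))\mid X=v]$. This is a linear combination of $1$ and the conditional expectations of $Y_1$, $Y_2$ and $Y_1Y_2$, in which only the coefficients depend on $u$. Applying (F1) to these three functions we obtain, for $\nu$-almost all $u$,

$$n\,\mathbb E(\xi_{11}\xi_{12})=a_n^{-1}\int h(v)\phi\Big(\frac{v-u}{a_n}\Big)\nu(dv)=\gamma\,\theta_{a_n}(\nu,u)+o(1).$$

Now use Lemma 1 and the Cramér–Wold device. □

At diffuse points $\theta_r(\nu,u)\to0$, because $\phi$ is bounded. We turn to regular points.

**LEMMA 3.** *For $\nu$-almost all regular $u$, we have $p,q>0$, and $\theta_r(\nu,u)$ converges to* (2) *as $r\to0$.*

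PROOF. By (F3) it suffices to consider the points of one $C^1$ curve. Those at which the tangent is parallel to an axis project onto a null set of the other axis, by Sard's theorem. Hence they form a $\nu$-null set. So we may assume that $u$ lies on the graph $G$ of a $C^1$ function $g$, defined on an open interval, with $g'\ne0$.

Conditioning on $X_1$ shows that the restriction of $\nu$ to $G$ is the image of $f(t)\,dt$ under $t\mapsto(t,g(t))$, where $f(t)=p(t,g(t))$. Conditioning on $X_2$ and substituting $s=g(t)$ shows that also $f(t)=q(t,g(t))|g'(t)|$ almost everywhere. Thus, for $\nu$-almost all $u\in G$,

$$0<p(u)=q(u)|g'(u_1)|.\tag{4}$$

We may further assume that $u_1$ is a Lebesgue point of $f$ and, by (F1), that $\nu(B(u,r)\setminus G)=o(r)$. Then

$$\theta_r(\nu,u)=\int K(t)K\Big(\frac{g(u_1+rt)-g(u_1)}r\Big)f(u_1+rt)\,dt+o(1)\to p\int K(t)K(pt/q)\,dt,$$

which equals (2). □

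The next five lemmas lead to Theorem 2, and (1) is assumed in them. We shall magnify $\nu$ around points where $\theta_r$ is almost constant. The limits cannot lie in a half-plane bounded by the vertical axis, and this will allow us to construct a curve from left to right.

Let $\mathcal M$ be the set of Borel measures $\tau$ on $\mathbb R^2$ whose two marginals are dominated by $\ell$. It is sequentially compact under vague convergence. It is also invariant under the magnifications $\tau\mapsto\tau_{z,r}$, where $\tau_{z,r}(A)=\tau(z+rA)/r$. We have

$$\theta_s(\tau_{z,r},y)=\theta_{rs}(\tau,z+ry),$$

and $|\theta_r|\le\kappa$ by the Cauchy–Schwarz inequality. For fixed $r$, $\theta_r(\tau,z)$ is jointly continuous in $(\tau,z)$. We write $M=\sup K^2$, and set $K'=0$ where $K$ is not differentiable.

For given $z$ and $r$, the Lipschitz function $\phi$ is differentiable at $(y-z)/r$ for $\tau$-almost all $y$, since the marginals of $\tau$ are absolutely continuous. By dominated convergence, $\theta_r(\tau,\cdot)$ is differentiable everywhere, and

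$$\nabla\theta_r(\tau,0)=-r^{-2}\int\nabla\phi(y/r)\,\tau(dy).\tag{5}$$

For $0<\varepsilon\le1/2$ and $\tau\in\mathcal M$ define

$$w(r)=\min(r,1/r)^\varepsilon,\qquad\omega_\varepsilon(dz)=\varepsilon\,w(|z|)\,|z|^{-1}\tau(dz).$$

Then $\int_0^\infty w(r)\,dr/r=2/\varepsilon$. The image of $\tau$ under $z\mapsto|z|$ has density at most $4$, so $\omega_\varepsilon(\mathbb R^2)\le8$.

**LEMMA 4.** *Let $\psi$ be a bounded Borel function which vanishes for $|z|>1$, and put $\psi^*(z)=\int_0^1\psi(tz/|z|)\,dt$. Then*

$$\Big|\varepsilon\int_0^\infty\Big[r^{-1}\int\psi(z/r)\,\tau(dz)\Big]w(r)\frac{dr}r-\int\psi^*\,d\omega_\varepsilon\Big|\le2\varepsilon\sup|\psi|\;\omega_\varepsilon(\mathbb R^2).$$

PROOF. For $z\ne0$ the substitution $t=|z|/r$ gives

$$\int_0^\infty\psi(z/r)w(r)\frac{dr}{r^2}=\frac{w(|z|)}{|z|}\int_0^1\psi(tz/|z|)\,\frac{w(|z|/t)}{w(|z|)}\,dt.$$

The last quotient lies between $t^\varepsilon$ and $t^{-\varepsilon}$, so it differs from one by at most $t^{-\varepsilon}-1$. Since $\int_0^1(t^{-\varepsilon}-1)\,dt\le2\varepsilon$, Fubini's theorem completes the proof. □

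A first consequence is that negative values of $K$ cannot produce the limit zero by cancellation.

**LEMMA 5.** *If $\theta_r(\nu,u)\to0$ as $r\to0$, then $\nu(B(u,r))=o(r)$.*

PROOF. We have $\phi^*\ge I_0\equiv\min_{0\le\lambda\le1}I(\lambda)>0$. Fix $\varepsilon\le1/2$ with $2\varepsilon M\le I_0/2$, and apply Lemma 4 to $\psi=\phi$ and $\tau=\nu_{u,\rho}$. Since $w(s)/s\ge1$ for $s\le1$, we get

$$\int_0^\infty\theta_{\rho r}(\nu,u)\,w(r)\frac{dr}r\ge\frac{I_0}{2\varepsilon}\,\omega_\varepsilon(\mathbb R^2)\ge\frac{I_0}2\,\frac{\nu(B(u,\rho))}\rho.$$

The left side tends to zero with $\rho$, by dominated convergence. □

Now let $c\ne0$. Call $\tau\in\mathcal M$ *$c$-uniform* if

$$\theta_r(\tau,z)=c\quad\text{for all }r>0\text{ and all }z\in\operatorname{supp}\tau\cup\{0\}.\tag{6}$$

A *blow-up* of $\tau$ is a vague limit of $\tau_{0,\rho_k}$ with $\rho_k\to0$. Blow-ups exist by compactness. Each point in the support of a blow-up is a limit of points $y_k/\rho_k$ with $y_k\in\operatorname{supp}\tau$. Hence, if (6) holds merely for $r\le1$ and $|z|<1$, every blow-up of $\tau$ is $c$-uniform.

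**LEMMA 6.** *No $c$-uniform measure is carried by $\{z_1\ge0\}$ or by $\{z_1\le0\}$.*

PROOF. As $K$ is even, it suffices to treat the first half-plane. We begin with two observations on any $c$-uniform $\tau$ carried by it.

Put $\beta=|c|/(2M)$ and $\Gamma=\{z:z_1\ge\beta|z|\}$. By (6), $\tau(B(0,r))\ge2\beta r$. The strip $0\le z_1<\beta r$ has mass at most $\beta r$, so $\tau(\Gamma\cap B(0,r))\ge\beta r$ for all $r$. Since $w(r)/r$ is decreasing, it follows that

$$\omega_\varepsilon(\Gamma)\ge\varepsilon\beta\int_0^\infty w(r)\frac{dr}r=2\beta.\tag{7}$$

Next, suppose that a vector $v$ satisfies $v\cdot\nabla\theta_r(\tau,0)=0$ for all $r$. Then (5) and Lemma 4, with $\psi=v\cdot\nabla\phi$, yield

$$\int\psi^*\,d\omega_\varepsilon\to0\quad\text{as }\varepsilon\to0.\tag{8}$$

Assume first that $\nabla\theta_r(\tau,0)=0$ for all $r$, and take $v=(1,0)$. For $|z|=1$ and $z_1>0$,

$$\psi^*(z)=\int_0^\infty K'(tz_1)K(tz_2)\,dt=z_1^{-1}J(|z_2|/z_1).$$

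Thus $\psi^*$ is negative on the open half-plane, which carries $\tau$. On $\Gamma$ it is at most $\max_{0\le\lambda\le1/\beta}J(\lambda)<0$. In view of (7), this contradicts (8).

Otherwise $e=\nabla\theta_r(\tau,0)\ne0$ for some $r$. By (6), $e\cdot z=o(|z|)$ as $z\to0$ within $\operatorname{supp}\tau$. Let $\tau'$ be a blow-up of $\tau$. It is $c$-uniform, and it is carried both by the half-plane and by the line $e\cdot z=0$. That line is not vertical, because $\tau'$ is a nonzero element of $\mathcal M$. So $\tau'$ is carried by a ray $\{tv:t\ge0\}$ with $|v|=1$.

The origin is an accumulation point of $\operatorname{supp}\tau'$, since $\tau'(B(0,s))>0=\tau'(\{0\})$ for all $s>0$. Hence (6) gives $v\cdot\nabla\theta_s(\tau',0)=0$ for all $s$. On the ray, however,

$$\psi^*=\int_0^1\frac d{dt}\phi(tv)\,dt=-K^2(0)=J(0)<0.$$

Now (7) and (8), applied to $\tau'$, are again in contradiction. □

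Compactness turns this into a statement at a single scale.

**LEMMA 7.** *For each $c\ne0$ there is an $\eta=\eta(c)$, $0<\eta\le\min(1,|c|/2)$, with the following property. Let $\tau\in\mathcal M$, let $E$ be closed, $z\in E$ and $r>0$. Suppose that*

$$|\theta_s(\tau,y)-c|\le\eta\quad\text{for all }y\in E,\ 0<s\le r,\tag{9}$$

$$\tau(B(z,r)\setminus E)\le\eta r.\tag{10}$$

*Then there is a point $y\in E\cap B(z,r)$ with $y_1-z_1\ge\eta r$.*

PROOF. Otherwise there are counterexamples $(\tau_k,E_k)$ for $\eta=1/k$ and all large $k$. After magnification we may take $z=0$ and $r=1$. Passing to a subsequence, we may assume $\tau_k\to\tau\in\mathcal M$.

Let $y\in\operatorname{supp}\tau\cap B(0,1)$. Every open neighborhood $G\subset B(0,1)$ of $y$ has $\liminf\tau_k(G)>0$, so by (10) it meets $E_k$ for large $k$. Thus $y$ is a limit of points of $E_k\cap B(0,1)$. These have first coordinate less than $1/k$, whence $y_1\le0$. From (9) and joint continuity, $\theta_s(\tau,y)=c$ for $s\le1$. The same holds at $y=0$, since $0\in E_k$.

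Any blow-up of $\tau$ is therefore $c$-uniform and carried by $\{z_1\le0\}$, contrary to Lemma 6. □

**LEMMA 8.** *Let $c\ne0$, $\eta=\eta(c)$, and let $E$ be compact with $\nu(E)>0$. Suppose that* (9) *holds for $\tau=\nu$ and some $r=r_0$. Then $E$ meets some rectifiable curve in a set of positive $\nu$-measure.*

PROOF. By (F1) there are $z\in E$ and $0<\rho\le r_0$ such that $B^*=B(z,2\rho/\eta)$ satisfies

$$\nu(B^*\setminus E)\le\eta\rho/12.\tag{11}$$

Fix $\delta=2^{-N}\rho$. Starting from $z^0=z$, we construct points $z^k\in E$ and radii $r_k$ with

$$\eta r_k\le z_1^{k+1}-z_1^k\le|z^{k+1}-z^k|<r_k.\tag{12}$$

Suppose that $z^0,\dots,z^k$ have been found and that $z_1^k-z_1<\rho$. By (12), $|z^k-z|<\rho/\eta$, so $B(z^k,\rho)\subset B^*$. Let $r_k$ be the smallest of the numbers $\delta,2\delta,4\delta,\dots,\rho$ for which

$$\nu(B(z^k,r_k)\setminus E)\le\eta r_k.$$

By (11), the value $\rho$ has this property. Lemma 7 now provides $z^{k+1}$. We stop as soon as $z_1^k-z_1\ge\rho$, which happens after finitely many steps. Let $V_\delta$ be the set of points obtained.

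The intervals $[z_1^k,z_1^k+r_k]$ cover $[z_1,z_1+\rho]$. We show that those with $r_k>\delta$ cover at most half of it. For such $k$ put $A_k=[z_1^k-r_k/2,\,z_1^k+r_k]$. By minimality of $r_k$,

$$\nu\big((A_k\times\mathbb R)\cap(B^*\setminus E)\big)\ge\nu(B(z^k,r_k/2)\setminus E)>\eta r_k/2=\eta\,\ell(A_k)/3.$$

A finite family of intervals has a subfamily with the same union which covers no point more than twice. Hence (11) gives

$$\ell\Big(\bigcup_{r_k>\delta}A_k\Big)\le\frac6\eta\,\nu(B^*\setminus E)\le\frac\rho2.$$

Consequently the closed $\delta$-neighborhood of the projection of $V_\delta$ on the first axis has measure at least $\rho/2$.

Along a subsequence $\delta\to0$, the sets $V_\delta$ converge in the Hausdorff metric to a compact set $V\subset E$. Every neighborhood of the projection of $V$ has measure at least $\rho/2$, and so has the projection itself. Thus $\mathcal H^1(V)>0$. By (12), $|y-y'|\le|y_1-y_1'|/\eta$ for $y,y'\in V_\delta$, and hence for $y,y'\in V$. Linear interpolation shows that $V$ lies on the graph of a Lipschitz function.

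Finally, (9) implies $\nu(B(y,s))\ge|c|s/(2M)$ for $y\in V$ and $s\le r_0$. So $\nu(V)>0$ by (F2). □

PROOF OF THEOREM 2. By Lemma 5, $\theta_r(\nu,u)$ does not tend to zero at any irregular point. To exclude other limits, choose countably many $c_l\ne0$ such that the intervals $(c_l-\eta(c_l),c_l+\eta(c_l))$ cover $\mathbb R\setminus\{0\}$. A point at which $\theta_r(\nu,u)$ has a nonzero limit belongs to one of the closed sets

$$E_{lk}=\{u:|\theta_s(\nu,u)-c_l|\le\eta(c_l)\text{ for all }0<s\le1/k\}.$$

Suppose that $\nu(E_{lk}\setminus R)>0$. Apply Lemma 8 to a compact subset of $E_{lk}\setminus R$ of positive measure. Adding the resulting curve to $R$ increases $\nu(R)$, which is impossible. □

PROOF OF THEOREM 1. Parts (i) and (ii) follow from Lemmas 2 and 3 and the observation between them.

For (iii), let $\underline\theta$ and $\bar\theta$ be the lower and upper limits of $\theta_r=\theta_r(\nu,u)$ as $r\to0$. By Theorem 2 they differ at almost all irregular points. Since $\phi$ is Lipschitz and $\nu(B(u,r))\le2r$,

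$$|\theta_r-\theta_s|\le C(r/s-1)\quad\text{for }s\le r\le2s.\tag{13}$$

In particular $\theta_r$ is continuous in $r$, so its limit points fill $[\underline\theta,\bar\theta]$.

For small $r$, let $n$ be the last index with $a_n\ge r$. Then $a_{n+1}<r\le a_n$, and $n\to\infty$ as $r\to0$. Because $a_{n+1}/a_n\to1$, (13) shows that $\theta_{a_n}$ has the same limit points as $\theta_r$. As $\theta_{a_n}$ is bounded, Lemma 2 now identifies all subsequential limit laws. □

PROOF OF THE COROLLARY. In (b) we have $\gamma=1$. By Theorem 1, each of (a) and (b) is therefore equivalent to $\nu(S)=0$, where $S$ is the set of irregular points.

Let $A$ be purely unrectifiable and of finite length. Its regular points have length zero and hence $\nu$-measure zero. Its diffuse points have $\nu$-measure zero by (F2). So $\nu(S)=0$ implies (c).

Conversely, $S$ is the union of the sets $S\cap\{d\ge1/k\}$, which have finite length by (F2). They meet every rectifiable curve in a $\nu$-null set, by maximality of $R$. Thus (F3) and (c) give $\nu(S)=0$. □

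PROOF OF THE PROPOSITION. (a) If $\pi$ moves only finitely many integers, $\nu$ is carried by finitely many segments.

In general, the event that $X$ falls into a given dyadic square of side $2^{-n}$ either has probability zero or prescribes exactly $n+D_n$ digits. Hence, for $\nu$-almost all $u$,

$$2^{-D_n}\le2^n\nu(B(u,2^{-n}))\le9\cdot2^{-D_n}.$$

So $\nu(B(u,r))=o(r)$ if and only if $D_n\to\infty$. It remains to show that $\nu(R)>0$ forces $\pi(k)=k$ for all large $k$.

Write $X_2=T(X_1)$, and note that $p=q=1$ almost surely. If $\nu(R)>0$, the proof of Lemma 3 and (4) provide a $C^1$ function $g$ and a compact set $A$ in its domain, with $\ell(A)>0$, on which $T=g$ and $|g'|=1$. We may assume that $A$ contains no dyadic rationals.

Let $S_k$ be the map which changes the $k$th binary digit. It preserves $\ell$ and moves points by $2^{-k}$, so $1_A\circ S_k\to1_A$ in $L^1$. For every large $k$ there is thus a point $t_k\in A$ with $S_kt_k\in A$. By uniform continuity of $g'$ near $A$,

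$$2^{k-\pi^{-1}(k)}=\frac{|g(S_kt_k)-g(t_k)|}{|S_kt_k-t_k|}\to1.$$

Hence $\pi^{-1}(k)=k$ for large $k$.

(b) The copulas form a compact metric space. For $c\in\{0,\kappa\}$ and $k\in\mathbb N$, the set

$$O_{ck}=\{(\nu,u):|\theta_r(\nu,u)-c|<1/k\text{ for some }r<1/k\}$$

is open. The map $\nu\mapsto\delta_\nu\otimes\nu$ is weakly continuous, so

$$G_{ck}=\{\nu:(\delta_\nu\otimes\nu)(O_{ck})>1-1/k\}$$

is open as well. We show that it is dense.

Given $\nu$, let $\nu_{il}$ be the masses of the squares in the grid of mesh $1/N$. Spreading each mass uniformly over its square gives a copula with a bounded density, for which $\theta_r\to0$.

Alternatively, divide the $i$th grid interval of the first axis into intervals $A_{il}$ of lengths $\nu_{il}$. Divide the $l$th grid interval of the second axis into intervals $B_{il}$ of lengths $\nu_{il}$. Spread the mass $\nu_{il}$ uniformly over the increasing diagonal of $A_{il}\times B_{il}$. This is a shuffle in the sense of Mikusiński, Sherwood and Taylor (1992), and it has $\theta_r\to\kappa$ almost everywhere.

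Both copulas have the grid masses $\nu_{il}$, so both tend to $\nu$ as $N\to\infty$. By Baire's theorem, $\bigcap_{c,k}G_{ck}$ is a dense $G_\delta$. For $\nu$ in this set, the sections $\{u:(\nu,u)\in O_{ck}\}$ decrease in $k$ and have measure greater than $1-1/k$. Hence they all have measure one, and $0$ and $\kappa$ are limit points of $\theta_r(\nu,u)$ almost everywhere. Since $\theta_r$ converges at almost all diffuse or regular points, almost all points are irregular. □

REMARK 1. We verify (1) for the kernels of order $2k$ of Gasser, Müller and Mammitzsch (1985). On $[-1,1]$ they have the form $K(t)=\sum_{j=0}^kb_jt^{2j}$, with $K(1)=0$, $\int K=1$ and $\int t^{2j}K(t)\,dt=0$ for $0<j<k$. These conditions give

$$H(s)\equiv\int_0^1t^sK(t)\,dt=\sum_{j=0}^k\frac{b_j}{s+2j+1}=C\,\frac{\prod_{j=1}^{k-1}(2j-s)}{\prod_{j=0}^k(s+2j+1)},\qquad C>0.$$

Taking residues, we see that $b_j$ has the sign $(-1)^j$. For $1\le j\le k$, $H(2j-1)$ has the sign $(-1)^{j-1}$. Hence

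$$P(\lambda)\equiv\int_0^1\lambda K'(\lambda t)K(t)\,dt=\sum_{j=1}^k2jb_jH(2j-1)\lambda^{2j},\qquad0\le\lambda\le1,$$

decreases strictly from $0$ to $-K^2(0)/2$. Thus $J(\lambda)=-K^2(0)-P(\lambda)<0$ on $[0,1]$, and $J(1/\lambda)=P(\lambda)<0$ for $0<\lambda\le1$. On the same ranges, the moment conditions give $I(\lambda)=(1-\lambda^{2k})b_0/2+\lambda^{2k}\kappa/2>0$, and a substitution gives $I(1/\lambda)=\lambda I(\lambda)>0$.

REMARK 2. Inference remains possible at irregular points if the covariance is estimated at the bandwidth actually used. Let $\hat\xi_{ij}$ be defined like $\xi_{ij}$, with $m_{nj}$ in place of $m_j$ and with the rank weights of the estimate. Since $m_{nj}\to m_j$ in probability almost everywhere, (3) gives $\sum_i(\hat\xi_{ij}-\xi_{ij})^2\to0$ in probability. The Lindeberg condition yields the weak law of large numbers for $\sum_i\xi_{ij}\xi_{il}$. Under (A) alone we therefore have, for $\mu$-almost all $x$,

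$$\hat\Sigma_n\equiv\Big(\sum_i\hat\xi_{ij}\hat\xi_{il}\Big)_{j,l}=\Sigma(\theta_{a_n}(\nu,u))+o_{\mathbb P}(1).$$

By Lemma 2, the Prohorov distance between the law of $Z_n$ and $N(0,\hat\Sigma_n)$ then tends to zero in probability, for every copula.

REMARK 3. If each $m_j\circ F_j^{-1}$ is twice continuously differentiable near $u_j$ and $na_n^5\to0$, then $\bar m_{nj}$ may be replaced by $m_j$, as in the Corollary of Stute (1984). Such smoothness does not remove the obstruction in Theorem 1(iii), since $m_1=m_2=0$ in part (b) of our Corollary.

Lemmas 1 and 2 apply equally to any finite number of regressions. All subsequential limits are centered normal, so at almost every point the vector of estimates has a limit law if and only if each pair has one.
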